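# Existence of Sample Average Nash Equilibria in Piecewise Smooth Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies whether the sample average approximation of a nonconvex stochastic game has a pure Nash equilibrium. The costs are piecewise smooth over polyhedral pieces, and the data have a bounded, compactly supported density. The true game has a unique, interior, regular equilibrium, at which the sampled gradient is nonlattice. With $N$ samples, $N^2$ times the least attainable regret converges in law. Under further convexity and nondegeneracy conditions on the pieces, the probability that an equilibrium exists converges to the atom $p^*$ of this law at zero. This number can vanish even for a strongly monotone true game.

If $p^*<1$, then $\epsilon_N$-equilibria exist with probability tending to one exactly when $N^2\epsilon_N\to\infty$, and convolution smoothing at a scale $h_N\to0$ restores existence exactly when $Nh_N\to\infty$. The case $p^*=1$ is rigid: every nondegenerate matrix of interactions between concave kinks must be of supermodular or of potential type. For a class of games with simple kinks we obtain a necessary and sufficient condition. In a two-node electricity market we find $p^*=1/2$.

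**Key words.** Stochastic Nash equilibrium, sample average approximation, existence, supermodular game, potential game, electricity market.

## 1 Introduction

Let $X_i\subset\mathbb R^{n_i}$, $i=1,\dots,m$, be compact convex sets with product $X\subset\mathbb R^n$, and let $\xi$ be a random vector in $\mathbb R^r$. The *true problem* is to find $x^*\in X$ such that

$$x_i^*\in\arg\min_{x_i\in X_i}\vartheta_i(x_i,x^*_{-i}),\qquad \vartheta_i(x):=\mathbb E[v_i(x,\xi)],\qquad i=1,\dots,m.\tag{1.1}$$

Given an i.i.d. sample $\xi^1,\dots,\xi^N$, the *sample average approximation* (SAA) is the game with costs

$$\vartheta_i^N(x):=\frac1N\sum_{k=1}^Nv_i(x,\xi^k).\tag{1.2}$$

All equilibria in this paper are pure.

Xu and Zhang [19] analyzed this scheme for nonsmooth, nonconvex costs, which arise in two-stage games and in electricity markets with congested lines. They proved that accumulation points of SAA equilibria solve (1.1). They also observed that equilibria may fail to exist without convexity, and for that reason worked mainly with stationary points. They left open whether the points computed in their network example are equilibria [19, Remark 3.1 and Example 6.3].

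Related consistency results were obtained by Gürkan and Pang [6] for approximations of games, by Chen, Shapiro and Sun [4] for two-stage generalized equations, and by Tian and Royset [13] for stationary points of nonsmooth programs. Such results describe where approximate solutions go. For existence, convex costs are covered by Rosen's theorem [11]. Without convexity, congestion can destroy equilibria in deterministic markets [2, 8], and scenario models have been studied through stationarity conditions [7]. One might hope that the difficulty disappears in large samples when the expected game is smooth and strongly monotone. We show that it persists, and we identify the structure needed to avoid it.

The closest earlier work in method concerns problems without strategic interaction. Wang, Díaz and Jiang [17] count local minima of a nonsmooth empirical risk by Kac–Rice formulas and local limit approximations. Vysotsky [16] computes a probability for integrated exponential walks which reappears in Theorem 5.3. With a single decision maker a global minimizer always exists, so our question does not arise.

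Under Assumptions 2.1 and 2.2 (polyhedral pieces, and a unique, interior, regular equilibrium with nonlattice gradient), the contributions are as follows.

(a) The least regret in the SAA game, multiplied by $N^2$, has a limit law. Let $p^*$ be its atom at zero. Under the additional Assumption 2.3, the probability that an SAA equilibrium exists tends to $p^*$ (Theorem 4.1).

(b) We give a deterministic criterion for $p^*=1$ (Theorem 5.1). It forces any nondegenerate interaction between concave kinks to have one of the two classical structures that yield pure equilibria without convexity: supermodularity [14] or a potential [10] (Theorem 5.2). For simple kinks, under a further regularity condition, we obtain an explicit necessary and sufficient condition. For a single kink we obtain a formula for $p^*$ (Theorem 5.3).

(c) If $p^*<1$, then almost surely infinitely many of the SAA games have no equilibrium. We find the exact thresholds for two remedies, a regret tolerance (Corollary 5.1) and convolution smoothing (Theorem 6.1).

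(d) We apply the results to network electricity markets with affine demand (Section 7).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and operator norms, $\mathcal B_R$ for the closed ball of radius $R$ about $0$, and $s^+=\max(s,0)$. Vectors and matrices are split into blocks by player. A matrix $M$ is *regular* if it is nonsingular and its diagonal blocks $M_{ii}$ are symmetric positive definite. The letter $C$ denotes constants that may change from line to line.

A *deviation* of player $i$ is a vector $d$ that vanishes outside block $i$. In a game with costs $\Phi_i$, the *regret* at $u$ is the supremum of $\Phi_i(u)-\Phi_i(u+d)$ over players and their feasible deviations. The *gap* is the infimum of the regret, and the *field* is $Y=(\nabla_{u_i}\Phi_i)_i$. Let $\gamma_N$ be the gap of (1.2). An $\epsilon$-equilibrium of (1.2) exists if and only if $\gamma_N\le\epsilon$.

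### 2.1 Piecewise smooth costs

**Assumption 2.1** *The vector $\xi$ has a bounded density $f$ with compact support. Each $v_i$ is continuous on $\mathbb R^n\times\mathbb R^r$. There are finitely many affine functions $g_l(x,\xi)=(a^l)^Tx+(e^l)^T\xi+\mathrm{const}$, with $e^l\ne0$, such that on each cell cut out by the hyperplanes $\{g_l=0\}$ every $v_i$ agrees with a $C^3$ function on $\mathbb R^n\times\mathbb R^r$.*

Put $F(x,\xi)=(\nabla_{x_i}v_i(x,\xi))_i$, using any adjacent piece on cell boundaries. The field of the true game is $\bar F(x)=\mathbb E[F(x,\xi)]$.

Let $x^*$ be an equilibrium, and let $\Xi_l=\{\xi:g_l(x^*,\xi)=0\}$, with surface measure $dS$. Near a point $(x^*,\xi)$ at which only $g_l$ vanishes, continuity gives

$$v_i=v_i^-+c_i^l(x,\xi)\,g_l^+,\tag{2.3}$$

where $v_i^-$ is a smooth piece and $c_i^l$ is $C^2$. Let $\nu$ be the sum over $l$ of the images of the measures $f\,dS/|e^l|$ on $\Xi_l$ under $\xi\mapsto(a^l,c^l(x^*,\xi))$. The points $(a,c)\in\mathbb R^n\times\mathbb R^m$ of its compact support $\mathcal K$ are called *kinks*.

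Across a kink the field jumps by $b:=(c_1a_1,\dots,c_ma_m)$. A kink is *concave for player $i$* if $c_i<0$ and $a_i\neq0$. It is *concave* if this holds for some $i$. Define

$$A=\mathbb E[\nabla_xF(x^*,\xi)],\qquad J=A+\int ba^T\,d\nu.\tag{2.4}$$

**Assumption 2.2**

(a) *The true game has exactly one equilibrium $x^*$. It is interior to $X$, and each $x_i^*$ is the only best response to $x^*_{-i}$.*

(b) *The hyperplanes $\Xi_l$ are distinct, and $f$ is continuous at $dS$-almost every point of each.*

(c) *$J$ is regular.*

(d) *$F(x^*,\xi)$ is nonlattice, that is, its characteristic function has modulus less than one away from the origin.*

Assumptions 2.1 and 2.2 are in force throughout. Part (d) holds if the law of $F(x^*,\xi)$ has an absolutely continuous component. It implies that the covariance matrix $\Sigma$ of this vector is nonsingular.

The next assumption is needed only to obtain lower bounds on the probability of an exact equilibrium of (1.2).

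**Assumption 2.3**

(a) *Each $A_{ii}$ is positive definite.*

(b) *For almost every $\xi\in\Xi_l$, if $c_i^l(x^*,\xi)=0$, then $c_i^l$ vanishes on $\{g_l=0\}$ near $(x^*,\xi)$.*

(c) *Let $(a^j,c^j)$ be kinks with linearly independent $a^j$. If $\sum_jc_i^j|(a^j)^Td|\ge0$ for all deviations $d$ of player $i$, then this sum vanishes only where each term vanishes.*

Part (c) excludes exact cancellation between convex and concave kinks. It is automatic if all normals $a$ are parallel, or if no $c_i$ changes sign on $\mathcal K$.

Set $\kappa_t(s)=(s-t)^+$ for $t\ge0$ and $\kappa_t(s)=(t-s)^+$ for $t<0$. Then $\int\kappa_t'(s)\,dt=s$. For $x,y\in X$ and $s>0$, Assumption 2.1 gives

$$|F(y,\xi)-F(x,\xi)|\le C|y-x|+C\,\mathbf 1\{\min_l|g_l(x,\xi)|\le C|y-x|\},\qquad \mathrm{Prob}\{\min_l|g_l(x,\xi)|\le s\}\le Cs.\tag{2.5}$$

**Lemma 2.1** (i) *As $x\to x^*$ and $s\downarrow0$, the law of $(t,\xi)$, where $t=-g_l(x,\xi)/s$, divided by $s$, converges weakly on bounded $t$-intervals to $dt\otimes f\,dS/|e^l|$.*

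(ii) *$\bar F(x^*)=0$, and $\bar F(y)-\bar F(x)=J(y-x)+o(|y-x|)$ as $x,y\to x^*$.*

*Proof.* Write $\xi=\xi'+ze^l/|e^l|^2$ with $\xi'\in\Xi_l$. Then $z=-st-(a^l)^T(x-x^*)\to0$ and $d\xi=s\,dt\,dS/|e^l|$. Dominated convergence gives (i).

The equality $\bar F(x^*)=0$ is the first order condition. For the expansion, take sequences with $s=|y-x|$ and $(y-x)/s\to u$. The values of $\xi$ outside the slabs $|g_l(x,\xi)|\le Cs$ contribute $sAu+o(s)$. By (i) and (2.3), the slabs contribute $s\iint b\,\kappa_t'(a^Tu)\,dt\,d\nu+o(s)$. The sum is $sJu+o(s)$. ∎

### 2.2 Localization

**Lemma 2.2** *Let $M$ be regular. There are $K\geq1$ and $\eta_0>0$, uniform over compact sets of regular matrices, with the following property. Suppose that a game on $\mathbb R^n$ has locally Lipschitz costs and that, for some $\eta\le\eta_0$ and $R>0$,*

$$|Y(u)-Mu|\le\eta\max(|u|,R)\quad\text{for almost every }u.\tag{2.6}$$

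*Then the gap is attained, only at points with $|u|<R$, and it equals*

$$\min_{|u|\le R}\ \max_i\ \max_{|d|\le KR}\ [\Phi_i(u)-\Phi_i(u+d)].\tag{2.7}$$

*Proof.* Integration along segments and continuity give, for every deviation $d$ of player $i$,

$$\big|\Phi_i(u+d)-\Phi_i(u)-d^TMu-\tfrac12d^TMd\big|\le\eta(|u|+|d|+R)|d|.$$

Choose $\sigma>0$ such that $\max_i|(Mu)_i|\ge\sigma|u|$ and $d^TMd\ge\sigma|d|^2$ for deviations. Let $\eta\le\sigma/12$.

For $|u|\le R$, the gain from $d$ is at most $(|M||u|+2\eta R)|d|-\sigma|d|^2/4$. This is negative when $|d|>KR$, where $K=4|M|/\sigma+2$. At $u=0$ it is at most $4\eta^2R^2/\sigma$.

For $|u|\ge R$, let the player with the largest $|(Mu)_i|$ move a distance $\epsilon|u|$ in the direction $-(Mu)_i$, where $\epsilon=\sigma/(2|M|)\le1/2$. The gain is at least $\epsilon(3\sigma/4-3\eta)|u|^2\ge\epsilon\sigma R^2/2$. For small $\eta$ this exceeds the regret at $0$. ∎

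We call $\mathcal B_{(K+2)R}$ the *window* and (2.7) the *window gap*. The proof also applies when profiles and deviations are restricted to a convex set on which (2.6) holds. It suffices that all $|u|\le R$ are allowed, and that from each allowed $u$ all deviations of length at most $\max(|u|/2,KR)$ are allowed.

## 3 The limit game

For a locally finite measure $\Lambda$ on $\mathbb R\times\mathcal K$ and $w\in\mathbb R^n$, let $G(\Lambda,w)$ be the game on $\mathbb R^n$ with costs

$$\Phi_i(u)=w_i^Tu_i+\tfrac12u_i^TA_{ii}u_i+\sum_{j\ne i}u_i^TA_{ij}u_j+\int c_i\,\kappa_t(a^Tu)\,d\Lambda(t,a,c).\tag{3.8}$$

Its field is

$$Y(u)=w+Z(u),\qquad Z(u)=Au+\int b\,\kappa_t'(a^Tu)\,d\Lambda.\tag{3.9}$$

Let $\Pi$ be a Poisson process with intensity $dt\otimes\nu$, and let $P$ be its law. For $\Lambda=\Pi$, the difference $Z(u)-Ju$ is a finite sum of centered two-sided compound Poisson processes, evaluated at the times $(a^l)^Tu$. The strong law gives $Z(u)=Ju+o(|u|)$ almost surely. Thus Lemma 2.2 applies for all large $R$.

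We need a joint law for $\omega=(\Pi,w)$. Define

$$dP^*=\frac{\rho(\omega)}{|\det J|}\,dP\,dw,\qquad\rho(\omega)=\frac{e^{-|w|}}{\int e^{-|Y(u)|}\,du}.\tag{3.10}$$

Moving the origin to $s\in\mathbb R^n$ replaces each $t$ by $t-a^Ts$ and $w$ by $Y(s)$. This map $T_s$ preserves $dP\,dw$ and the gap. The following argument is the usual mass transport device of Palm theory; see [9].

**Proposition 3.1** *$P^*$ is a probability measure equivalent to $dP\,dw$. For measurable $h\ge0$,*

$$\mathbb E^*\int h(T_s\omega)\,ds=\frac1{|\det J|}\int h\,dP\,dw.\tag{3.11}$$

*Proof.* We have $\rho>0$ and $\int\rho(T_s\omega)\,ds=1$. Hence (3.11) follows from invariance and Fubini's theorem.

Take $h=\mathbf 1\{|J^{-1}w|\le R\}/\mathrm{vol}\,\mathcal B_R$. The right side of (3.11) is $1$, and the inner integral on the left tends to $1$ as $R\to\infty$. By Fatou's lemma, $P^*$ has mass at most one.

Conversely, the mass is unchanged if $\rho$ is replaced by the average of $\rho\circ T_s$ over $s\in\mathcal B_R$. Substituting $w=-RJy$ shows that it is at least

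$$\frac1{\mathrm{vol}\,\mathcal B_1}\int_{|y|<1}\mathbb E\left[\frac{\int_{\mathcal B_R}e^{-|Z(s)-RJy|}ds}{\int_{\mathbb R^n}e^{-|Z(s)-RJy|}ds}\right]dy.$$

For fixed $\Pi$ and $y$, the unit ball about $Ry$ contributes at least $e^{-o(R)}$ to the numerator. The integral outside $\mathcal B_R$ is exponentially small in $R$. The ratio therefore tends to one, and bounded convergence completes the proof. ∎

Let $\gamma$ be the gap of $G(\Pi,w)$ under $P^*$, and set

$$p^*=P^*(\gamma=0).$$

For later use, fix a smooth even probability density $\varphi$ supported in $\mathcal B_1$. To *smooth a game at scale $H$* is to replace $\Phi_i(u)$ by $\int\Phi_i(u+Hz)\varphi(z)\,dz$. Let $\gamma^H$ be the gap of the smoothed limit game, so that $\gamma^0=\gamma$. If a game satisfies (2.6) with $(\eta/2,R)$, then its smoothing satisfies (2.6) with $(\eta,\max(R,H))$.

## 4 Convergence analysis

**Theorem 4.1** *Let $x^N$ be a measurable minimizer of the SAA regret. Then*

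$$\big(\sqrt N(x^N-x^*),\,N^2\gamma_N\big)\ \Rightarrow\ (V,\gamma),$$

*where $V$ is centered normal with covariance $J^{-1}\Sigma J^{-T}$ and is independent of $\gamma$. In particular, $\limsup_N\mathrm{Prob}\{\gamma_N=0\}\le p^*$. If Assumption 2.3 holds, then*

$$\lim_{N\to\infty}\mathrm{Prob}\{\text{the SAA game has a Nash equilibrium}\}=p^*.$$

We need three intermediate results. The first is Stone's local limit theorem [12] for triangular arrays, and is proved in the Appendix. Let $\phi_\Sigma$ be the centered normal density with covariance $\Sigma$.

**Lemma 4.1** *Let $S_N$ be a sum of $N$ i.i.d. uniformly bounded vectors whose common law converges weakly to that of $F(x^*,\xi)$. For each $W$,*

$$\sup_z\mathrm{Prob}\{|S_N-z|\le W\}=O(N^{-n/2}).$$

*If $\mathbb E[S_N]/\sqrt N\to z$, then $N^{n/2}$ times the law of $S_N$ converges vaguely to $\phi_\Sigma(z)\,dw$.*

Fix any sufficiently small $\eta$ in Lemma 2.2 for $M=J$. Let $U$ be a ball about $x^*$, and let $2U$ be its concentric double. Choose $U$ so small that $2U\subset X$ and the remainder in Lemma 2.1(ii) is at most $\eta|y-x|/8$ on $2U$.

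For a base point $x\in U$, the *rescaled game* has costs $N^2\vartheta_i^N(x+u/N)$ and field $Y_N(u)=\sum_kF(x+u/N,\xi^k)$. Put $w_N=Y_N(0)$. Let $\mathcal G_N(x,R)$ be the event

$$|Y_N(u)-Ju|\le\tfrac\eta2\max(|u|,R)\quad\text{whenever }x+u/N\in2U.\tag{4.12}$$

**Lemma 4.2** *For base points $x_N\to x^*$ and $R\ge 8W/\eta$,*

$$\limsup_N\ N^{n/2}\,\mathrm{Prob}\{|w_N|\le W,\ \mathcal G_N(x_N,R)\text{ fails}\}\le C_WR^{-1/2}.$$

*Proof.* Consider the functions $F(y,\cdot)-F(x_N,\cdot)$ with $y\in2U$ and $|y-x_N|\le s$. By (2.5), they have an envelope of $L^2$ norm at most $C\sqrt s$. A net of mesh $\epsilon^2s$ gives $C\epsilon^{-2n}$ brackets of $L^2$ size $C\epsilon\sqrt s$. The expected supremum of an empirical process is bounded by a constant times its bracketing entropy integral [15, Corollary 19.35]. Here that bound is $C\sqrt s$.

Split the sample into two halves. The centered contribution of either half to $Y_N(u)-w_N$ therefore has expected supremum at most $C\sqrt{R'}$ over $|u|\le R'$. Apply Markov's inequality with $R'=2^jR$ and sum over $j\geq0$. The probability that this contribution exceeds $\frac\eta8\max(|u|,R)$ somewhere is at most $CR^{-1/2}$.

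If $|w_N|\le W$ and (4.12) fails, one of the halves has such an exceedance. Conditionally on that half, Lemma 4.1 applied to the other half bounds the probability of $|w_N|\le W$ by $C_WN^{-n/2}$. ∎

The third result says that exact equilibria survive the relevant perturbations. It is needed because equilibria can lie on kinks and need not be isolated.

Fix $R$ and kinks $(a^j,c^j)$, $j=1,\dots,k$. For $z=(w,t_1,\dots,t_k)$, let $G_z$ be the game (3.8) with unit masses at the points $(t_j,a^j,c^j)$. A *$\delta$-perturbation* of $G_z$ adds to $\Phi_i$ a term

$$e_{i0}(u)+\sum_{j=1}^ke_{ij}(u)\,\kappa_{t_j}((a^j)^Tu).\tag{4.13}$$

Here all $e_{ij}$ and their first two derivatives in $u_i$ are continuous and bounded by $\delta$ on the window. The perturbation is *admissible* if $e_{ij}$ vanishes on $\{(a^j)^Tu=t_j\}$ whenever $c_i^j=0$.

**Lemma 4.3** *Let Assumption 2.3(a),(c) hold. Let $E$ be the set of $z$ for which $G_z$ has a point $|u|<R$ where no deviation of length at most $KR$ is profitable. For almost every $z_0\in E$ there is $\delta>0$ such that every admissible $\delta$-perturbation of $G_{\tilde z}$, with $|\tilde z-z_0|\le\delta$, also has such a point.*

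The proof is in the Appendix.

*Proof of Theorem 4.1.* **Step 1: restriction to $U$.** The SAA costs converge uniformly to the true costs almost surely. By Assumption 2.2(a) and compactness, there is a ball $U'$ about $x^*$, with at most a quarter of the radius of $U$, such that the following holds with probability tending to one. All regret minimizers lie in $U'$, and all best responses from $U'$ stay in $U$. We may therefore redefine $\gamma_N$ using profiles in $U'$ and deviations within $U$.

For base points tending to $x^*$ and large $N$, Lemma 2.2 shows that on $\mathcal G_N(x,R)$ the number $N^2\gamma_N$ is the window gap of the rescaled game.

**Step 2: the game on a window.** Fix $y\in\mathbb R^n$ and take the base point $x_N=x^*+y/\sqrt N$. Choose $T>(K+2)R\max_l|a^l|$. Call a sample point *near* if $t=-Ng_l(x_N,\xi^k)$ lies in $[-T,T]$ for some $l$. By Lemma 2.1(i), the triples $(l,t,\xi^k)$ of the near points converge to a Poisson process. Its image under $(l,t,\xi)\mapsto(t,a^l,c^l(x^*,\xi))$ is $\Pi$ restricted to $|t|\le T$.

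Given $k$ near points, the remaining points are i.i.d. By Lemma 2.1(ii), their contribution to $w_N$ has mean $\sqrt NJy+o(\sqrt N)$. The near points add a vector of length at most $Ck$. Apply Lemma 4.1 for each $k$. The joint law of the near points and $w_N$, multiplied by $N^{n/2}$, converges vaguely to $\phi_\Sigma(Jy)$ times the product of the Poisson law and $dw$.

By Hoeffding's inequality, $N^{-1}\sum_k\nabla_xF(x_N,\xi^k)$ leaves any fixed neighborhood of $A$ with exponentially small probability. This is negligible even after multiplication by $N^{n/2}$.

Now let all these data converge, with each near point tending to a point of exactly one $\Xi_l$. Expand at $x_N$ the piece that is active for each sample point, and use (2.3) for the near points. Up to functions of $u_{-i}$, the rescaled game is then an $o(1)$-perturbation of $G_{z_N}$. Here $z_N$ consists of $w_N$ and the offsets $t_j$, and

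$$e_{ij}(u)=c_i^l(x_N+u/N,\xi^j)-c_i^j,$$

where $c_i^j$ is the limiting coefficient of the $j$th near point. Hence the window gap and $\int_{\mathcal B_R}e^{-|Y_N|}$ converge to their counterparts in the limit game.

Let $\Omega_R$ be the set of $\omega$ satisfying (2.6) with $J$, $\eta/2$ and $R$. These sets increase to a set of full measure. Under Assumption 2.3, the indicator that the window gap vanishes also converges, for almost every limit in $\Omega_R$. If the limiting gap is positive, this follows from continuity. If it is zero, it follows from Lemma 4.3, because Assumption 2.3(b) makes the perturbation admissible.

**Step 3: a random base point.** Given the sample, draw $\hat x_N$ from $U$ with density proportional to $\exp(-|\sum_kF(x,\xi^k)|)$. The conditional density of $\hat y_N=\sqrt N(\hat x_N-x^*)$ at $y$ is $N^{n/2}\rho_N$, where

$$\rho_N=e^{-|w_N|}\Big/\int_{N(U-x_N)}e^{-|Y_N(u)|}\,du.$$

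Let $\psi$ be continuous with values in $[0,1]$. Write $\psi_N(y)=\psi(y,N^2\gamma_N)$ and $\psi_\infty(y)=\psi(y,\gamma)$. Under Assumption 2.3, let $\psi$ depend also on the indicator that the gap is zero.

Fix $W,\epsilon>0$. For large $R$, (4.12) bounds the part of the denominator of $\rho_N$ outside $\mathcal B_R$ by $\epsilon$. On $\mathcal G_N(x_N,R)$ we therefore have

$$\psi_N(y)\rho_N\ge\psi_N^R(y)\,e^{-|w_N|}\Big/\Big(\epsilon+\int_{\mathcal B_R}e^{-|Y_N|}\Big),$$

where $\psi_N^R$ is computed from the window gap. The right side is at most $1/\epsilon$. Step 2, Fatou's lemma for weakly converging measures and Lemma 4.2 yield

$$\liminf_NN^{n/2}\,\mathbb E[\psi_N(y)\rho_N\mathbf 1_{\mathcal G_N(x_N,R)}]\ge\phi_\Sigma(Jy)\int_{\Omega_R\cap\{|w|<W\}}\frac{\psi_\infty(y)e^{-|w|}}{\epsilon+\int e^{-|Y|}}\,dP\,dw-\frac{C_W}{\epsilon\sqrt R}.$$

The left side increases with $R$. Let $R\to\infty$, and then $\epsilon\to0$ and $W\to\infty$. The right side tends to $|\det J|\phi_\Sigma(Jy)\,\mathbb E^*[\psi_\infty(y)]$, and $|\det J|\phi_\Sigma(Jy)$ is the density of $V$. Integration over $y$, Fatou's lemma and monotone convergence give

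$$\lim_{R\to\infty}\liminf_N\mathbb E[\psi_N(\hat y_N)\mathbf 1_{\mathcal G_N(\hat x_N,R)}]\ge\mathbb E\,\mathbb E^*[\psi_\infty(V)].\tag{4.14}$$

Since $P^*$ has mass one, applying (4.14) to $\psi$ and $1-\psi$ proves all the assertions with $\hat x_N$ in place of $x^N$. Taking $\psi=1$ gives

$$\lim_{R\to\infty}\liminf_N\mathrm{Prob}(\mathcal G_N(\hat x_N,R))=1.\tag{4.15}$$

By Lemma 2.2, $N|x^N-\hat x_N|$ is then bounded in probability. ∎

## 5 Existence of sample average equilibria

We first reduce the condition $p^*=1$ to a deterministic property. We then draw its algebraic consequences.

### 5.1 A deterministic criterion

For a finite measure $\mu$ on $\mathcal K$, put $J_\mu=A+\int ba^Td\mu$. Thus $J_0=A$ and $J_\nu=J$. Call $\mu$ *regular* if $J_\mu$ is regular.

**Definition 5.1** *A game $G(\Lambda,w)$ is of type $\mu$ if $\Lambda=dt\otimes\mu$ outside a bounded range of $t$. The measure $\mu$ is solvable if every game of type $\mu$ has an equilibrium.*

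**Lemma 5.1** *On a line segment of regular measures, either all are solvable or none is.*

*Proof.* Use one $\eta$ in Lemma 2.2 for the whole segment. Suppose that a game $G(\Lambda',w)$ of type $\mu'$ has positive gap, and let $\mu$ be close to $\mu'$ in total variation. Let $\Lambda$ equal $\Lambda'$ for $|t|\le T$ and $dt\otimes\mu$ elsewhere.

Both fields differ from $J_\mu u$ by at most $C_0+C\|\mu-\mu'\|\,|u|$. Here $C$ depends only on $\mathcal K$, and $C_0$ does not depend on $T$. If $C\|\mu-\mu'\|\le\eta/2$, both games satisfy (2.6) with $R=2C_0/\eta$. For large $T$ they agree on the window, so $G(\Lambda,w)$ has positive gap. Finitely many such steps cover the segment. ∎

**Theorem 5.1** *We have $p^*=1$ if and only if $\nu$ is solvable. If $p^*<1$, then $P^*(\gamma^H>g)>0$ for all $g,H\ge0$.*

*Proof.* Suppose that $\nu$ is solvable. Replace $\Pi$ by $dt\otimes\nu$ for $|t|>T$. This stops the centered compound Poisson processes of Section 3 at $\pm T$. Hence the original and modified games satisfy (2.6) with an $R$ independent of $T$. For large $T$ they agree on the window, so $\gamma=0$ almost surely.

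Suppose instead that $G(\Lambda,w)$ has gap $\gamma_0>0$, with $\Lambda=dt\otimes\nu$ for $|t|>T_0$. Choose $R$ large compared with $\sup_u|Y(u)-Ju|$ and $1+\Lambda\{|t|\le T_0\}$. Then choose $T>T_0$ so that kinks with $|t|>T$ miss the window.

For $\alpha>0$, let $\Pi_\alpha$ put mass $1/\alpha$ at $(t/\alpha,a,c)$ for each point of $\Pi$. If $\Phi_i$ are the costs of $G(\Pi,\alpha w')$, then $\alpha^{-2}\Phi_i(\alpha u)$ are the costs of $G(\Pi_\alpha,w')$.

Fix a small weak neighborhood of the restriction of $\Lambda$ to $|t|\le T$. For large $\alpha$, the restriction of $\Pi_\alpha$ belongs to it with positive probability. Indeed, the neighborhood contains a finite sum of masses $1/\alpha$, and the intensity has full support in $\mathbb R\times\mathcal K$.

On this event the costs on the window are uniformly as close to those of $\Lambda$ as we wish. The contributions of $|t|\le T$ to the two fields differ by at most $1+C\Lambda\{|t|\le T_0\}$. This is because there are finitely many normals and the $t$-marginal of $\Lambda$ has no atoms beyond $T_0$.

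Independently, by the strong law, the part $|t|>T$ of $\Pi_\alpha-dt\otimes\nu$ contributes at most $\frac\eta8\max(|u|,R)$ to the field, with probability tending to one.

On both events, and for $w'$ near $w$, the game $G(\Pi_\alpha,w')$ satisfies (2.6) with $\eta/2$. Smoothing at scale $H/\alpha$ changes its costs on the window by $O(H/\alpha)$. By Lemma 2.2, the smoothed game has gap at least $\gamma_0/2$. Thus, for every large $\alpha$, we have $\gamma^H\ge\alpha^2\gamma_0/2$ on a set of positive $dP\,dw$-measure. This set has positive $P^*$-measure. ∎

**Corollary 5.1** *Let $p^*<1$. With probability one, the SAA game has no equilibrium for infinitely many $N$. For deterministic $\epsilon_N\geq0$, it has an $\epsilon_N$-equilibrium with probability tending to one if and only if $N^2\epsilon_N\to\infty$.*

*Proof.* By Theorem 4.1, the event that $\gamma_N>0$ infinitely often has probability at least $1-p^*$. It is invariant under finite permutations of the sample, so the Hewitt–Savage law gives it probability one. The second assertion holds because $N^2\gamma_N\Rightarrow\gamma$, and $\gamma$ is finite and has unbounded support. ∎

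### 5.2 Supermodular or potential

For a regular matrix $M$ and concave kinks $(a^l,c^l)$, $l=1,\dots,k$, define

$$B_{lj}=-(a^l)^TM^{-1}b^j,\qquad\theta_l=\max_i\big[-c_i^l\,(a_i^l)^TM_{ii}^{-1}a_i^l\big]>0.\tag{5.16}$$

The entry $B_{lj}$ is the change in $(a^l)^Tu$ when all players respond to crossing kink $j$. The number $\theta_l$ is the largest such change, for $j=l$, when only one player responds. We say that $B$ is

- of *supermodular type* if there are signs $\varepsilon_l=\pm1$ with $\varepsilon_l\varepsilon_jB_{lj}\ge0$ for all $l\ne j$;
- of *potential type* if there are $d_l>0$ with $d_lB_{lj}=d_jB_{jl}$ for all $l,j$;
- *nondegenerate* if its off-diagonal entries are nonzero, and so are its $2\times2$ minors with disjoint row and column sets.

A finite family of concave kinks is *simple* if, whenever kink $l$ is concave for player $i$, we have $b_i^j=0$ for all $j\ne l$. A single concave kink is a simple family. So is a family in which each player has at most one kink, which is concave and enters no other player's cost.

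**Lemma 5.2** *Take a simple family and finite convex functions $\Psi_l$ on $\mathbb R$, with conjugates $\Psi_l^*$. In (3.8), replace $A$ by $M$ and the integral by $\sum_lc_i^l\Psi_l((a^l)^Tu)$. For $z\in\mathbb R^k$ put*

$$u(z)=-M^{-1}\Big(w+\sum_lz_lb^l\Big),\qquad y=s^0+(B-\mathrm{diag}\,\theta)z,\qquad s_l^0=-(a^l)^TM^{-1}w.$$

*Then $u(z)$ is an equilibrium if, for every $l$,*

$$z_l\in\arg\max_\zeta\ \{\zeta y_l-\Psi_l^*(\zeta)+\theta_l\zeta^2/2\}.\tag{5.17}$$

*Conversely, an equilibrium at which the $\Psi_l$ are differentiable equals $u(z)$ with $z_l=\Psi_l'((a^l)^Tu)$, and this $z$ satisfies (5.17).*

*Proof.* Let $s_l=(a^l)^Tu(z)=y_l+\theta_lz_l$. Condition (5.17) says that, for all $\zeta$,

$$(\zeta-z_l)s_l-\Psi_l^*(\zeta)+\Psi_l^*(z_l)+\theta_l(\zeta-z_l)^2/2\le0.\tag{5.18}$$

This implies $z_l\in\partial\Psi_l(s_l)$. A player with no concave kink has a convex cost with a zero subgradient at $u(z)$, and so cannot gain.

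If kink $l$ is concave for player $i$, write

$$c_i^l\Psi_l(s)=\min_\zeta\ c_i^l[\zeta s-\Psi_l^*(\zeta)].$$

For each $\zeta$, minimize the resulting quadratic cost over $u_i$. When $z_l\in\partial\Psi_l(s_l)$, the best gain is $|c_i^l|$ times the supremum of the left side of (5.18), with $\theta_l$ replaced by the $i$th term of the maximum in (5.16). This proves sufficiency.

For the converse, the first order conditions give $u=u(z)$. The same calculation for a player attaining $\theta_l$ gives (5.18). ∎

The next theorem applies to arbitrary concave kinks, which need not form a simple family.

**Theorem 5.2** *Suppose that $p^*=1$, as is necessary for SAA equilibria to exist with probability tending to one. Form $B$ and $\theta$ from any finite family of concave kinks, with $M=J$. Then:*

(i) *$B_{ll}\ge\theta_l$ and $B_{lj}B_{jl}\ge0$ for all $l,j$;*

(ii) *if $B$ is nondegenerate, it is of supermodular type or of potential type.*

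*The same holds with $M=A$ if every matrix on the segment from $A$ to $J$ is regular.*

*Proof.* We prove the assertions for $M=J_\mu$, where $\mu$ is any regular solvable measure. This suffices by Theorem 5.1 and Lemma 5.1.

**One kink.** Add a unit mass at $(0,a^l,c^l)$ to $dt\otimes\mu$. Up to terms that do not affect the regret, this gives the game of Lemma 5.2 with one kink and $\Psi(s)=s^+$. No equilibrium lies on the kink, since it is concave for some player. So $z\in\{0,1\}$.

By (5.18), $z=0$ requires $s^0\le-\theta_l/2$, and $z=1$ requires $s^0\ge\theta_l/2-B_{ll}$. As $w$ varies, $s^0$ takes every real value. Hence $B_{ll}\ge\theta_l$.

**Changing the background.** Add mass $t\in[0,1/B_{qq})$ to $\mu$ at kink $q$. The determinant of $M$ is multiplied by $1-tB_{qq}>0$. The diagonal blocks stay positive definite, because $t\theta_q<1$. By Lemma 5.1, the new measure is solvable. By the Sherman–Morrison formula, its interaction matrix is

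$$B'_{lj}=B_{lj}+sB_{lq}B_{qj},\qquad s=\frac t{1-tB_{qq}}\in[0,\infty).\tag{5.19}$$

Every property proved for all regular solvable measures therefore holds for $B'$.

**Two kinks.** We have $B'_{ll}>0$ for all $s\geq0$. Hence $B_{lq}B_{ql}\ge0$, which proves (i).

**Three kinks.** Consider three indices whose off-diagonal entries are nonzero. Call the triangle $\{l,j,q\}$ *negative* if $B_{lj}B_{jq}B_{ql}<0$. Call it *reversible* if this product equals $B_{jl}B_{qj}B_{lq}$. By (i), the two products have the same sign. Applying (i) to $B'$ gives

$$(B_{lj}+sB_{lq}B_{qj})(B_{jl}+sB_{jq}B_{ql})\ge0\qquad\text{for all }s\ge0.$$

In a negative triangle each factor has a simple positive root, so the two roots coincide. This says that every negative triangle is reversible.

**Four kinks.** Let $B$ be nondegenerate, let $\{1,2,3\}$ be negative, and let $q$ be another index. For distinct $l,j\le3$ put $D_{lj}=B_{lj}/(B_{lq}B_{qj})$. The triangle $\{l,j,q\}$ is negative exactly when $D_{lj}<0$. It is reversible exactly when $D_{lj}=D_{jl}$.

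For small $s$, the triangle $\{1,2,3\}$ is negative for $B'$, and hence reversible. Therefore

$$(D_{12}+s)(D_{23}+s)(D_{31}+s)=(D_{21}+s)(D_{32}+s)(D_{13}+s)$$

as polynomials in $s$. Since $D_{12}D_{23}D_{31}<0$, we may assume $D_{12}<0$. Then $\{1,2,q\}$ is negative, so $D_{12}=D_{21}$. It follows that $\{D_{23},D_{31}\}=\{D_{32},D_{13}\}$ as multisets.

The equality $D_{23}=D_{13}$ would make the minor with rows $1,2$ and columns $3,q$ vanish. Hence $D_{23}=D_{32}$ and $D_{31}=D_{13}$. Thus all triangles in $\{1,2,3,q\}$ are reversible, and $q$ forms a negative triangle with two of $1,2,3$.

**Conclusion.** If there is no negative triangle, the signs $\varepsilon_l=\operatorname{sign}B_{1l}$ show that $B$ is of supermodular type.

Otherwise let $\{1,2,3\}$ be negative, and put $d_l=B_{1l}/B_{l1}>0$. The previous step gives $d_lB_{lj}=d_jB_{jl}$ whenever $l\le3$. Let $q,j>3$ be distinct. The index $q$ lies in a negative triangle with two of $1,2,3$; let $l$ be one of them. Applying the previous step to that triangle and to $j$ shows that $\{l,q,j\}$ is reversible. The relations for the pairs $(l,q)$ and $(l,j)$ then give the relation for $(q,j)$. So $B$ is of potential type. ∎

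**Remark 5.1** The proof uses the fact that $\det(I-\mathrm{diag}(t)B)$ decreases in each $t_l$ until it vanishes. This resembles the eigenvalue monotonicity by which Engel and Schneider [5] treat Hermitian matrices and M-matrices together.

### 5.3 Simple kinks

Kinks with $b=0$ do not affect the regret in the limit game, and we disregard them here.

**Theorem 5.3** *Suppose that the kinks form a simple family and that every matrix on the segment from $A$ to $J$ is regular. Form $B$ and $\theta$ with $M=A$.*

(i) *If $B$ is nondegenerate, then $p^*=1$ if and only if $B_{ll}\ge\theta_l$ for all $l$ and $B$ is of supermodular or of potential type.*

(ii) *If there is a single kink, with $\nu$-mass $\lambda$, then*

$$p^*=\min\Big\{1,\ \frac{1-\lambda\theta}{1-\lambda B}\Big\}.\tag{5.20}$$

*Proof.* Part (i). Necessity is Theorem 5.2. For sufficiency, Theorem 5.1 and Lemma 5.1 reduce the claim to solvability of the zero measure.

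A game of type $0$ has the form in Lemma 5.2, and each $\Psi_l^*$ is continuous on a compact interval which is its domain. We solve (5.17) on the product of these intervals by the classical arguments of [14] and [10]. Put $Q=B-\mathrm{diag}\,\theta$, so that $Q_{ll}\ge0$.

In the supermodular case, change the signs of coordinates so that all entries of $Q$ are nonnegative. The largest maximizer in (5.17) is then nondecreasing in $z$. Tarski's theorem provides a fixed point.

In the potential case, maximize

$$\sum_ld_l\big[s_l^0z_l-\Psi_l^*(z_l)+\theta_lz_l^2/2\big]+\tfrac12\sum_{l,j}d_lQ_{lj}z_lz_j.$$

Replacing $z_l$ by $\zeta$ changes this function by $d_l$ times the change of the objective in (5.17), plus $d_lQ_{ll}(\zeta-z_l)^2/2\ge0$. A maximizer therefore satisfies (5.17).

Part (ii). Regularity of the segment gives $1-\lambda B=\det J/\det A>0$. If $B\ge\theta$, part (i) applies.

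Let $B<\theta$. The kink hyperplanes of $\Pi$ are distinct and parallel, so no equilibrium lies on one. Two solutions of (5.17) satisfy

$$0\le(z-z')(y-y')=(B-\theta)(z-z')^2.$$

There is thus at most one equilibrium, and $p^*$ is the mean number of equilibria.

Apply (3.11) with $h$ the number of equilibria in the unit cube. A point $u$ off the hyperplanes can be an equilibrium only for $w=-Z(u)$, and $\nabla Z=A$ there. The area formula and shift invariance give

$$p^*=\pi\,|\det A|/|\det J|,\qquad\pi:=P\{0\text{ is an equilibrium of }G(\Pi,0)\}.$$

By the proof of Lemma 5.2, $\pi$ is the probability that a fixed player $i$ attaining $\theta$ cannot gain at $0$.

Repeat the count for the one-player limit game with matrices $A_{ii},J_{ii}$ and kink $(a_i,c_i)$. It has exactly one minimizer for almost every $w_i$, because the finite convex conjugate of its cost is differentiable almost everywhere. Hence

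$$1=\pi\det A_{ii}/\det J_{ii}=\pi/(1-\lambda\theta).$$

This proves (5.20). ∎

The value $\pi=1-\lambda\theta$ also follows from Vysotsky's formula for integrated exponential walks; see [16, proof of Lemma 2].

**Example 5.1** *The limit $p^*$ can be zero.* Let $X_1=X_2=[-\frac15,\frac15]$, let $\xi$ be uniform on $[-1,1]^3$, and put

$$v_1=\tfrac12(x_1+x_2)^2-\xi_1x_1-\tfrac12|x_1+4x_2-\xi_3|,\qquad v_2=\tfrac12(x_1+x_2)^2-\xi_2x_2.$$

The true field $\bar F(x)=(x_1/2-x_2,\ x_1+x_2)$ is strongly monotone, and the standing assumptions hold at $x^*=0$. All entries of $A$ equal one. An equilibrium of the limit game avoids the kinks, so it solves $w+Au+zb=0$ for an integer $z$. This confines $w$ to a countable union of lines. Hence $p^*=0$, and the probability of an SAA equilibrium tends to zero.

## 6 A smoothing approach

Smoothing is commonly used to make nonsmooth games tractable [19, Section 5], [18]. It also restores existence, provided that its scale is large compared with the spacing $1/N$ between sampled kinks.

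**Theorem 6.1** *Smooth the SAA game at a deterministic scale $h_N\to0$.*

(i) *If $Nh_N\to\infty$, the smoothed game has exactly one equilibrium with probability tending to one. If also $\sqrt Nh_N\to0$, this equilibrium has the normal limit in Theorem 4.1.*

(ii) *If $p^*<1$ and $Nh_N\not\to\infty$, the probability that the smoothed game has an equilibrium does not tend to one.*

*Proof.* The smoothed costs converge uniformly to the true costs, so Step 1 in the proof of Theorem 4.1 applies to them.

Part (i). Put $H=Nh_N$ and rescale about $\hat x_N$. By (4.15), the event $\mathcal G_N(\hat x_N,H)$ has probability tending to one. On it, the smoothed field $\tilde Y$ satisfies (2.6) with $R=H$. Differentiating the kernel gives $|\nabla\tilde Y-J|\le C\eta$ on the window, with $C$ independent of $\eta$.

Choose $\eta$ small. Then $u\mapsto u-J^{-1}\tilde Y(u)$ is a contraction of $\mathcal B_H$ into itself, and each player's cost is strictly convex in that player's variable on the window. The unique zero of $\tilde Y$ in $\mathcal B_H$ therefore makes the window gap zero. By Lemma 2.2, an equilibrium exists and every equilibrium lies in $\mathcal B_H$, so it is this zero. In the original scale it is within $h_N$ of $\hat x_N$.

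Part (ii). Pass to a subsequence with $Nh_N\to H<\infty$. For $R>H$ and large $N$, the bound (4.12) localizes the smoothed gap to the window. By Step 2, the smoothed window gap converges along with the data. Step 3 therefore applies to the smoothed gap and shows that $N^2$ times it converges in law to $\gamma^H$. Along this subsequence, the upper limit of the existence probability is at most $P^*(\gamma^H=0)$. This is less than one by Theorem 5.1. ∎

## 7 Applications

We consider the network market of [19, Section 6.2], which follows Yao, Adler and Oren [20]. Generator $i$ chooses its nodal outputs $q_i$ before demand is known. A system operator then maximizes welfare subject to balance and line limits. The cost $v_i$ is a smooth generation cost minus the revenue at nodal prices.

We take strictly decreasing affine inverse demands, whose intercepts have a bounded, compactly supported density. We omit sign constraints on consumption. Prices are then continuous piecewise affine functions of the prices that would prevail without trade, so Assumption 2.1 holds.

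### 7.1 A line that can congest in both directions

Fix a line with limit $\bar y>0$. Let $y(q,\xi)=a^Tq+e^T\xi$ be its flow when all line limits are ignored, where $\xi$ is the vector of intercepts.

**Proposition 7.1** *Let Assumption 2.2 hold at $q^*$. Suppose that, for each sign, the set of $\xi$ at which $y(q^*,\xi)=\pm\bar y$ and all other lines are slack has positive $f\,dS$-measure. If the numbers $a_i^Tq_i^*$ take both signs, then $p^*<1$.*

The last condition says that two generators load the line in opposite directions.

*Proof.* The operator solves a strictly concave quadratic program. When only this line can bind, its limit lowers the optimal welfare by $\frac\sigma2((|y|-\bar y)^+)^2$ for a constant $\sigma>0$. Nodal prices are the derivatives of optimal welfare with respect to outputs.

The switching functions $\pm y-\bar y$ therefore give the kinks $(a,c)$ and $(-a,-c)$, where $c_i=\sigma a_i^Tq_i^*$. Both kinks are concave and have the same $b$. Thus $B_{11}=-B_{22}$, which is incompatible with Theorem 5.2(i). ∎

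### 7.2 A two-node network

**Example 7.1** Two nodes are joined by a line of capacity $1$. The inverse demands have slope $-1$ and intercepts $\xi_1\pm\xi_2/2$, where $\xi$ is uniform on $[54,56]\times[0,4]$. Each node has one generator, with $q_i\in[1,15]$, so consumption is automatically nonnegative. The generation costs are $q_1^2+2.75q_1$ and $q_2^2+2.25q_2$.

With $\Delta=\xi_2-q_1+q_2$, the nodal prices are

$$\xi_1-\tfrac12(q_1+q_2)\pm\tfrac12\big[(\Delta-2)^+-(-\Delta-2)^+\big].$$

Let $\chi=\mathrm{Prob}\{|\Delta|>2\}$ and $s=-\partial\chi/\partial q_1$, so that $|s|\le1/4$. The true field is Lipschitz, and almost everywhere

$$\nabla\bar F(q)=\begin{pmatrix}3+\chi-sq_1/2&(1-\chi+sq_1)/2\\(1-\chi-sq_2)/2&3+\chi+sq_2/2\end{pmatrix}.$$

In the symmetric part, one diagonal entry is at least $3$ and the other is at least $9/8$. The off-diagonal entry has modulus at most $11/8$. The true game is therefore strongly monotone.

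At $q^*=(14,14)$ we have $\chi=1/2$, and the mean prices are $41.25$ and $40.75$. It follows that $\bar F(q^*)=0$, so $q^*$ is the unique equilibrium. On $\{\xi_2>2\}$, the vector $F(q^*,\xi)$ is an invertible affine function of $\xi$, which gives Assumption 2.2(d). There is one kink, and

$$a=(-1,1),\quad c=(-7,7),\quad b=(7,7),\quad\lambda=\tfrac14,\quad A=\begin{pmatrix}7/2&1/4\\1/4&7/2\end{pmatrix}.$$

Hence $B=0$ and $\theta=2$. Assumptions 2.1–2.3 hold, and the segment from $A$ to $J$ is regular. Theorems 4.1 and 5.3 give

$$\lim_{N\to\infty}\mathrm{Prob}\{\text{the SAA market has a Nash equilibrium}\}=\frac12 .$$

## Appendix

**Proof of Lemma 4.1.** We follow the Fourier argument in [3, Chapter 10]. Let $\chi_N$ be the characteristic function of a centered summand. By Taylor expansion, $\chi_N(t/\sqrt N)^N\to\exp(-t^T\Sigma t/2)$. On each compact set, $|\chi_N(t)|\le e^{-\epsilon|t|^2}$ for some $\epsilon>0$ and all large $N$. Near zero this follows from the same expansion. Elsewhere it follows from locally uniform convergence and the nonlattice condition.

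Let $h$ be continuous and integrable, with compactly supported Fourier transform $\hat h$. Then

$$N^{n/2}\mathbb E[h(S_N-z')]=(2\pi)^{-n}\int\hat h(t/\sqrt N)\,\chi_N(t/\sqrt N)^N\,e^{\mathrm it^T(\mathbb E[S_N]-z')/\sqrt N}\,dt.$$

This is bounded uniformly in $z'$. Choosing $h\ge\mathbf 1_{\mathcal B_W}$ proves the first assertion.

If $\mathbb E[S_N]/\sqrt N\to z$ and $z'=0$, dominated convergence gives the limit $\phi_\Sigma(z)\int h$. Apply this to $h(w)e^{\mathrm is^Tw}$, for a strictly positive $h$ of the above kind and all $s$. Lévy's continuity theorem gives weak convergence of the measures weighted by $h$, and hence the asserted vague convergence. ∎

**Proof of Lemma 4.3.** The set $E$ and the relation defining it are semialgebraic. A semialgebraic relation has a semialgebraic selection, and a semialgebraic function is continuous outside a set of lower dimension [1]. Hence almost every $z_0\in E$ is the center of a closed ball $\mathcal V\subset E$ on which:

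- no $t_j$ vanishes;
- the required point $u(z)$ can be chosen continuously;
- each $\tau_j(z)=t_j-(a^j)^Tu(z)$ has constant sign, possibly zero.

Let $S=\{j:\tau_j=0\}$. The offsets $t_j=(a^j)^Tu(z)$, $j\in S$, range over a set with nonempty interior. So these $a^j$ are linearly independent.

For a deviation $d$ of player $i$, the cost increment at $u=u(z)$ is

$$I_i(d;\zeta,\tau)=\tfrac12d^TAd+\zeta^Td+h_i(d)+\sum_{j\notin S}c_i^j\kappa_{\tau_j}((a^j)^Td),\qquad h_i(d)=\tfrac12\sum_{j\in S}c_i^j|(a^j)^Td|.$$

Here $\zeta(z)=w+Au(z)+\sum_j\sigma_jb^j$, where $\sigma_j$ is the mean of the two one-sided slopes of $\kappa_{t_j}$ at $(a^j)^Tu$. Each $\sigma_j$ is constant on $\mathcal V$.

Optimality gives $\zeta^Td+h_i(d)\ge0$ for all deviations $d$. Since $h_i$ is even, $h_i\ge0$. Assumption 2.3(c) and homogeneity then give

$$|(a^j)^Td|\le Ch_i(d)\qquad\text{for all }j\in S\text{ with }c_i^j\ne0.\tag{A.1}$$

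We next make optimality strict by changing the parameters. Let $\alpha=1+\sqrt\epsilon$. By homogeneity,

$$I_i(\alpha d;\zeta,\alpha\tau)=\alpha I_i(d;\zeta,\tau)+\tfrac12\alpha(\alpha-1)d^TAd.$$

Hence $I_i(d;\zeta,\alpha\tau)\ge\frac12(1-1/\alpha)d^TAd$ for $|d|\le KR$.

Choose $d_0>0$, uniformly on $\mathcal V$, such that deviations of length at most $d_0$ reach no kink outside $S$. For these deviations,

$$I_i(d;(1-\epsilon)\zeta,\alpha\tau)\ge\tfrac12d^TAd+\epsilon h_i(d).$$

For $d_0\le|d|\le KR$, replacing $\zeta$ by $(1-\epsilon)\zeta$ costs $O(\epsilon)$, against a margin of order $\sqrt\epsilon$. Thus, for each small $\epsilon$, there is $\epsilon'>0$ such that

$$I_i(d;(1-\epsilon)\zeta(z),\alpha\tau(z))\ge\epsilon'\big(|d|^2+h_i(d)\big),\qquad z\in\mathcal V,\ |d|\le KR.\tag{A.2}$$

Now take an admissible $\delta$-perturbation of $G_{\tilde z}$. Let $\tilde e(z)$ be the field of (4.13) at $u(z)$, computed with the offsets $\tilde t_j$ and the fixed slopes $\sigma_j$. It is continuous in $z$ and of size $O(\delta)$. For small $\epsilon$ and $\delta$, Brouwer's theorem gives $z\in\mathcal V$ with

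$$z=\tilde z+\big(\epsilon\zeta(z)+\tilde e(z),\ -\sqrt\epsilon\,\tau(z)\big).$$

At $u=u(z)$, the perturbed game has relative offsets $\tilde t_j-(a^j)^Tu=\alpha\tau_j(z)$ and linear coefficient $(1-\epsilon)\zeta(z)$. Its cost increment is therefore the left side of (A.2) plus the nonlinear remainder of (4.13).

For $|d|\le d_0$, that remainder is

$$\tfrac12\sum_{j\in S}e_{ij}(u)\,|(a^j)^Td|+O(\delta|d|^2).$$

For $d_0\le|d|\le KR$, it is $O(\delta)$. By admissibility and (A.1), in both cases its modulus is at most $C\delta(|d|^2+h_i(d))$. When $C\delta<\epsilon'$, (A.2) shows that no deviation of length at most $KR$ is profitable. ∎
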